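# When the Nyström Kernel Stein Test Beats the Exact Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Goodness-of-fit tests based on the kernel Stein discrepancy (KSD) can be accelerated by projecting onto $m$ Nyström landmarks. Existing theory shows that this loses no power when $m$ is large. We ask whether it can *gain* power, and show that the integrability of the Stein kernel decides the answer. For Hilbert–Schmidt kernels, the Nyström and exact tests have the same local power. For Carleman kernels that are not Hilbert–Schmidt, the exact test misses the parametric rate, while Nyström tests come arbitrarily close to it. For all other kernels, both miss it. The gain occurs for standard hierarchical posteriors, where we determine the detection thresholds. With a half-Cauchy scale prior and a suitable Matérn kernel, the exact test has the correct level but is inconsistent against fixed alternatives. Its Nyström approximation has the correct level and threshold $\sqrt{m/n}$ whenever $1\ll m\ll n$. The directional KSD on the two-sphere belongs to the third class, with threshold $\sqrt{\log(n)/n}$ for both tests.

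## 1 Introduction

A goodness-of-fit test decides whether $n$ observations follow a target distribution $\mathbb P_0$. Tests based on the kernel Stein discrepancy (KSD; Chwialkowski et al., 2016; Liu et al., 2016) need only the score of the target, so they apply to Bayesian posteriors and other unnormalized models. Their statistic averages a Stein kernel $K_0$ over all pairs of observations, and their threshold usually comes from the wild bootstrap.

To avoid the quadratic cost, Kalinke et al. (2025) project the statistic and its bootstrap onto the span of $m$ sampled features. Kalinke et al. (2026) prove that the resulting test retains the level and separation rate of the exact test, under a sub-Gaussian condition and for $m$ somewhat larger than $\sqrt n$. Chatalic et al. (2025) give a guarantee of the same kind for two-sample testing. In these works the exact test is the benchmark, and more landmarks give a better bound.

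We ask whether the approximation can be more powerful than the test it approximates. The guarantees of Kalinke et al. (2026) assume $\mathbb E_{\mathbb P_0}K_0(X,X)<\infty$. For the Langevin–Stein operator with a stationary kernel, this means that the target has finite Fisher information. The assumption fails for Gaussian random-effects posteriors with a half-Cauchy or half-normal scale prior. It also fails in the experiment of Kalinke et al. (2026) on the two-sphere. Once it is dropped, the answer can be yes: a small landmark set misses the rare observations with huge scores, and the projection then suppresses them.

Our **contributions** are the following.

1. We characterize the Stein kernels for which the exact test attains the parametric rate, and those for which Nyström tests approach it. The two classes differ (Theorem 1).
2. For hierarchical posteriors, we find the detection threshold as a function of $n$ and $m$, with matching upper and lower bounds. It *increases* polynomially with $m$ (Theorem 3). The Nyström test can be consistent where the exact test is not (Corollary 4).
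3. For the directional KSD of Xu and Matsuda (2020) on the two-sphere, we find the null limit, which requires a logarithmic normalization, and the detection threshold (Theorem 5).

| Setting | Exact test | Nyström test | Result |
|---|---|---|---|
| Hilbert–Schmidt kernel | $n^{-1/2}$ | $n^{-1/2}$ | Theorem 1 |
| Hierarchical, $1<a<2$ | $n^{1/a-1}$ | $n^{-1/2}m^{1/a-1/2}$ | Theorem 3 |
| Hierarchical, $0<a\le1$ | inconsistent | $n^{-1/2}m^{1/a-1/2}$ | Theorem 3, Corollary 4 |
| Two-sphere | $\sqrt{\log(n)/n}$ | $\sqrt{\log(n)/n}$ | Theorem 5 |

*Table 1: Detection thresholds for perturbations in a fixed direction. In the hierarchical rows, the scale prior behaves like $\tau^{a-1}$ at zero and the base kernel is local (Section 4.2).*

Several earlier results are close to ours. Rudi et al. (2015) show that Nyström subsampling regularizes kernel regression and matches the rates of tuned ridge regression. Jitkrittum et al. (2017) observe that a few *optimized* Stein features can outperform the quadratic-time test in experiments. Hagrass et al. (2026) improve the separation rate by spectral regularization, and Gogolashvili (2026) identifies the Hilbert–Schmidt norm as the minimax scale of KSD estimation. Both work with trace-class kernels. Liu et al. (2023) prove a loss of power for increasingly separated modes, whereas our target is fixed. Giné and Zinn (1994) show that tightness of a degenerate U-statistic requires a square-integrable kernel. This does not settle our question, because the bootstrap threshold rescales itself. For the wild bootstrap of a scalar mean with infinite variance, see Cavaliere et al. (2013).

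The article is **organized** as follows. Sections 2 and 3 fix the notation and the tests, Section 4 states the results, and Section 5 proves them. The appendices contain auxiliary lemmas and the external results used.

## 2 Notations

We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm or a cardinality, and $\mathbb E_0$ for expectation under $\mathbb P_0$. The inner product and norm of the feature space $\mathcal H$ carry no subscript, and $\preceq$ is the order on self-adjoint operators. The space $L^2$ is taken with respect to $\mathbb P_0$ or $\mathbb P_0\otimes\mathbb P_0$, as appropriate.

The vectors $R,R'$ consist of $n$ independent uniform signs and are independent of each other and of the data. $\Pr_R$ denotes probability over $R$ with everything else fixed. The symbols $O_P$, $o_P$ and "w.h.p." (with probability tending to one) refer to all sources of randomness. Weak convergence is written $\leadsto$. Constants $c,C>0$ do not depend on $n$ and may change between lines.

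## 3 Background

### 3.1 Kernel Stein Discrepancy

Let $\Psi:\mathcal X\to\mathcal H$ be a measurable map into a separable Hilbert space, and let $K_0(x,x')=\langle\Psi(x),\Psi(x')\rangle$. The Langevin–Stein feature map of a density $p_0$ and a base kernel $k$ is

$$\Psi(x)=k(\cdot,x)\nabla\log p_0(x)+\nabla_xk(\cdot,x).\tag{1}$$

It takes values in a product of copies of the reproducing kernel Hilbert space $\mathcal H_k$. We need only a weak form of Stein's identity $\mathbb E_0\Psi(X)=0$.

**Assumption 1 (Stein identity).** For $\mathbb P_0$-almost every $z$ with $K_0(z,\cdot)\in L^2$, one has $\mathbb E_0K_0(z,X)=0$.

A *perturbation* is a measurable function $u$ with $|u|\le1/2$, $\mathbb E_0u=0$ and $M:=\sup_{\{u\ne0\}}\|\Psi\|<\infty$. Put

$$\mathbb P_u=(1+u)\mathbb P_0,\qquad\mu_u=\mathbb E_0[u(X)\Psi(X)],\qquad D(\mathbb P_u)=\|\mu_u\|.$$

If $\mathbb E_0\Psi=0$ as a Bochner integral, then $D$ is the usual KSD. The definition remains meaningful when $\Psi$ is not integrable. A *direction* is a perturbation with $\mu_u\ne0$.

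### 3.2 The Exact and Nyström Tests

Given i.i.d. observations $X_1,\dots,X_n$, let $S=\sum_i\Psi(X_i)$ and $S^R=\sum_iR_i\Psi(X_i)$. Take $X_1,\dots,X_m$ as landmarks, and let $\Pi_m$ be the orthogonal projection onto the span of their features. The Nyström statistic and its wild bootstrap p-value are

$$\tilde D^2=n^{-2}\langle S,\Pi_mS\rangle,\qquad\hat p=\Pr\nolimits_R\big(\langle S^R,\Pi_mS^R\rangle\ge\langle S,\Pi_mS\rangle\big).\tag{2}$$

The test rejects when $\hat p\le\alpha$. The choice $m=n$ is the *exact test*. Kalinke et al. (2026) draw landmark indices with replacement. Conditionally on these indices, their test is (2) with the number of distinct indices in place of $m$. That number is $m(1+o_P(1))$ when $m=o(n)$.

One may also add a ridge $\eta>0$ to the landmark Gram matrix. This replaces $\Pi_m$ in (2) by

$$\Pi_{m,\eta}=\Sigma(\Sigma+\eta I)^{-1},\qquad\Sigma=\sum_{j\le m}\Psi(X_j)\otimes\Psi(X_j).$$

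We set $\Pi_{m,0}=\Pi_m$ and take $\eta=0$ unless stated otherwise.

With $\tilde K_m(x,x')=\langle\Psi(x),\Pi_m\Psi(x')\rangle$, define

$$U=\sum_{i\ne j}\tilde K_m(X_i,X_j),\qquad U^R=\sum_{i\ne j}R_iR_j\tilde K_m(X_i,X_j),\qquad\hat\sigma^2=2\sum_{i\ne j}\tilde K_m(X_i,X_j)^2.$$

The diagonal terms in (2) cancel, so $\hat p=\Pr_R(U^R\ge U)$. Given the data, $U^R$ has mean zero and variance $\hat\sigma^2$.

## 4 Power Gains from the Nyström Approximation

We give the general classification first, followed by sharp results for an example in each of the two irregular classes.

### 4.1 A Trichotomy

A *budget* is either the sequence $m_n=n$ or a sequence $m_n\to\infty$ with $m_n=O(n/\log n)$. This includes the whole range $1\ll m\ll n^{2/3}$ in which the Nyström test is faster than the exact one.

A test is *valid* if $\limsup_n\Pr(\hat p\le\alpha)\le\alpha$ under $\mathbb P_0$ for every $\alpha\in(0,1)$. It *detects* $(t_n)$ in direction $u$ if it is valid and $\hat p\to0$ in probability under both $\mathbb P_{t_nu}$ and $\mathbb P_{-t_nu}$. By contiguity, no test detects $t_n=O(n^{-1/2})$. We call $(t_n)\subset(0,1]$ *admissible* if $t_n\to0$ and $\sqrt n\,t_n\to\infty$.

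The kernel $K_0$ is *Hilbert–Schmidt* if $K_0\in L^2$. It is *Carleman* if $K_0(z,\cdot)\in L^2$ for almost every $z$. The condition $\mathbb E_0K_0(X,X)<\infty$ implies the first property, which implies the second.

**Theorem 1 (Trichotomy).** *Let Assumption 1 hold, and suppose that a direction exists.*

*(i) If $K_0$ is Hilbert–Schmidt, every budget detects every admissible sequence in every direction. Its p-value differs from that of the exact test by $o_P(1)$ under the null and under contiguous alternatives.*

*(ii) Suppose that $K_0$ is Carleman but not Hilbert–Schmidt. For every admissible $(t_n)$, there is a budget $(\bar m_n)$ such that every budget with $m_n\le\bar m_n$ detects $(t_n)$ in every direction. However, for every budget, including the exact test, some admissible sequence is detected in no direction.*

*(iii) If $K_0$ is not Carleman, there is an admissible sequence that no budget detects in any direction.*

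In case (ii), therefore, every budget misses alternatives that a smaller budget detects. The negative statements follow from the next result, which needs no moment assumption and no limit law.

**Proposition 2 (Noise floor).** *Let $0<t_n\to0$, and suppose that $m_n\equiv n$ or $m_nt_n^2\to0$. If $\hat\sigma/(n+n^2t_n^2)\to\infty$ in probability under $\mathbb P_0$, then the test detects $(t_n)$ in no direction.*

### 4.2 Hierarchical Posteriors

Consider random effects $Y\mid\tau\sim\mathcal N(0,\tau^2I_d)$, a scale prior with density proportional to $\tau^{a-1}h(\tau)$, and a likelihood $\ell(Y)$. We use the unconstrained coordinates $X=(V,Y)$, where $V=\log\tau$. The posterior is shaped like a funnel that narrows as $V\to-\infty$.

**Assumption 2 (Funnel target).** For some $a\in(0,2)$, the target on $\mathbb R\times\mathbb R^d$ has density

$$p_0(v,y)\propto e^{av}h(e^v)\;e^{-dv}\exp\!\big(-e^{-2v}|y|^2/2\big)\;\ell(y).$$

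The function $h$ is positive and $C^1$ on $[0,\infty)$, with $\int_0^\infty\tau^{a-1}h(\tau)\,d\tau<\infty$. The function $\ell$ is positive, bounded and $C^1$. Both $e^V(\log h)'(e^V)$ and $\nabla\log\ell(Y)$ are square-integrable under $\mathbb P_0$. The feature map is (1), with $k(x,x')=\psi(x-x')$, $\psi\in C^2$ and $\psi(0)=1$.

Gaussian likelihoods with half-Cauchy, half-normal or exponential priors satisfy the assumption with $a=1$. An example is the eight-schools model with a half-Cauchy prior (Gelman, 2006) and a fixed common mean. A gamma prior of shape $a$ gives the other exponents.

We call $k$ *local* if there is $\kappa>1-a/2$ with the following property: for every $r\ge0$, some $g_r\in\mathcal H_k$ satisfies

$$g_r=\psi\ \text{ on }\{v\ge r\},\qquad\|g_r\|_{\mathcal H_k}\le Ce^{-\kappa r}.\tag{3}$$

Compactly supported kernels are local. So are Matérn kernels whose exponential decay rate exceeds $1-a/2$ (Lemma A.3). We treat three tests, each with a slack factor $\lambda_n$.

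- **(E)** The exact test, with any $k$ allowed by Assumption 2. Here $m=n$ and $\lambda_n=1$.
- **(L)** The Nyström test with a local kernel, $m\to\infty$ and $m=o(n)$. Here $\lambda_n=1$.
- **(G)** The Nyström test with a Gaussian kernel, ridge $\eta=n^{-q}$ and $n^\nu\le m\le n^{1-\nu}$, for any fixed $q,\nu>0$. Here $\lambda_n=\exp(C\sqrt{\log n})$ with $C$ large enough.

**Theorem 3 (Detection threshold on the funnel).** *Let Assumption 2 hold. Let $u_n$ be perturbations that vanish outside a fixed compact set, and draw the data from $\mathbb P_{u_n}$. Put*

$$D_n=D(\mathbb P_{u_n}),\qquad r_{n,m}=n^{-1/2}m^{1/a-1/2}.$$

*The following hold for each of (E), (L) and (G).*

*(i) If $\lambda_nD_n/r_{n,m}\to0$, then $\hat p\leadsto\operatorname{Unif}[0,1]$. In particular, the test has asymptotic level $\alpha$.*

*(ii) If $D_n/(\lambda_nr_{n,m})\to\infty$ and $\|u_n\|_{L^2}^2=o(mD_n^2)$, then $\hat p\to0$ in probability. The second condition is not needed for (E).*

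For $u_n=t_nu$ with a fixed direction $u$, the second condition in (ii) is automatic. The threshold is then exactly $r_{n,m}$ for (E) and (L), and it is $r_{n,m}n^{o(1)}$ for (G).

**Corollary 4 (Consistency restored by the approximation).** *Let Assumption 2 hold with $a\le1$. Fix a compactly supported direction $u$ and $\alpha\in(0,1/2)$, and draw the data from $\mathbb P_u$.*

*(i) The power of the exact test tends to $\alpha$ if $a<1$. Its limit superior is less than one if $a=1$.*

*(ii) The power of (L) and (G) tends to one if $\lambda_nr_{n,m}\to0$. This condition always holds when $a=1$.*

**Remark 1.**

(a) **The usual budget.** For $a=1$, the choice $m\asymp\sqrt n$ from the experiments of Kalinke et al. (2026) gives the threshold $n^{-1/4}$ in (L) and $n^{-1/4+o(1)}$ in (G).

(b) **Smoothness classes.** Kalinke et al. (2026) use their range condition through the inequality $D^2\ge c\,(\chi^2)^{1+1/(2\theta)}$, where $\chi^2=\|u\|_{L^2}^2$. Consider perturbations on a fixed compact set that satisfy this inequality and $\chi^2\ge\Delta_n$. By Theorem 3(ii), test (L) with $m\asymp n^{a/(2a\theta+2)}$ is uniformly consistent when $n^{a\theta/(a\theta+1)}\Delta_n\to\infty$. As $a\uparrow2$, the exponent tends to their $2\theta/(2\theta+1)$.

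(c) **Place in the trichotomy.** With a local or Gaussian kernel, the funnel is in case (ii) of Theorem 1. With an inverse multiquadric kernel, it is in case (iii). We verify this at the end of Section 5.3.

(d) **Scope.** The comparison is asymptotic and keeps the kernel and the coordinates fixed. Reparametrizing the model or tilting the kernel (Barp et al., 2024; Liu and Briol, 2025) can also remove the heavy tail. For $1<a<2$, the population KSD exists as a Bochner integral. For $a\le1$, the feature map is not integrable, although the exact test can still be computed and has the correct level.

### 4.3 Directional Data

Parametrize the two-sphere by $x=(\cos\vartheta,\sin\vartheta\cos\varphi,\sin\vartheta\sin\varphi)$. Let $\mathbb P_0$ be uniform and $k(x,x')=\exp(\gamma x^\top x')$ with $\gamma>0$. The Stein kernel of Xu and Matsuda (2020), used by Kalinke et al. (2026, Section 5.1), has the feature map

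$$\Psi(x)=\big(\cot\vartheta\;k(\cdot,x)+\partial_\vartheta k(\cdot,x),\ \partial_\varphi k(\cdot,x)\big)\in\mathcal H_k^2.\tag{4}$$

**Theorem 5 (Directional KSD).** *Let $m\to\infty$ with $m\le n$. Draw the data from the von Mises–Fisher density proportional to $e^{t_nx_1}$, where $0\le t_n\to0$.*

*(i) If $t_n=o(\sqrt{\log(n)/n})$, then $\hat p\leadsto\operatorname{Unif}[0,1]$ and*

$$\frac n{\log n}\tilde D^2\leadsto\frac{\cosh(\gamma)Z_1^2+\sinh(\gamma)Z_2^2}2,$$

*where $Z_1,Z_2$ are independent standard normal variables.*

*(ii) If $t_n/\sqrt{\log(n)/n}\to\infty$, then $\hat p\to0$ in probability.*

**Remark 2.** The limit has only two terms because the two poles of the coordinate system dominate the noise. The kernel is not Carleman (Section 5.5). By the result of Giné and Zinn (1994), $U/n$ is then not tight for the exact test, so the null limit in Xu and Matsuda (2020, Theorem 5) does not hold in this setting. Theorem 5 above shows that the wild bootstrap is nevertheless valid, in agreement with the levels reported in simulations.

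## 5 Proofs

Throughout, $c_0=1/36$ is the constant of Lemma A.1. We prove Proposition 2 first.

### 5.1 Proof of Proposition 2

Suppose that the test detects $t=t_n$ in direction $u$, and put $s=\sqrt t$. We couple the null with both alternatives and derive a contradiction with validity.

For the exact test, let $J=[n]$ and $\Pi=I$. Otherwise, let $J=[n]\setminus[m]$ and $\Pi=\Pi_m$. In the latter case,

$$\chi^2(\mathbb P_{\pm tu}^m,\mathbb P_0^m)\le(1+t^2)^m-1\to0.$$

Hence $\hat p$ still tends to zero if the landmarks follow $\mathbb P_0$ and only the observations in $J$ follow $\mathbb P_{\pm tu}$.

**Coupling.** Mark each $i\in J$ independently with probability $s$. For each unmarked $i\in[n]$, draw $X_i\sim\mathbb P_0$. For each marked $i$, draw $(X_i^{+1},X_i^{-1})$ from the maximal coupling of $\mathbb P_u$ and $\mathbb P_{-u}$. These two points differ only if both lie in $\{u\ne0\}$. Let $\mathcal G$ be the $\sigma$-field generated by the marks and these draws. Then $\Pi$ is $\mathcal G$-measurable.

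Take independent uniform variables $\Upsilon_i$ on $[0,1]$. For $\epsilon\in\{-1,0,1\}$, set $\xi_i^\epsilon=1$ if $\Upsilon_i\le(1+\epsilon s)/2$, and $\xi_i^\epsilon=-1$ otherwise. Sample number $\epsilon$ uses the point $X_i^{\xi_i^\epsilon}$ at each marked index. Its observations in $J$ are i.i.d. with law $\mathbb P_{\epsilon tu}$. Sample $0$ has law $\mathbb P_0^n$ and is independent of the marks. Superscripts on $U$ and $\hat\sigma$ indicate the sample.

**A common scale.** Define $\sigma_*$ like $\hat\sigma$, but with the sum restricted to pairs of unmarked indices. It is $\mathcal G$-measurable, and $\sigma_*\le\hat\sigma^\epsilon$ for all $\epsilon$. Given sample $0$, the expectation of $(\hat\sigma^0)^2-\sigma_*^2$ is at most $2s(\hat\sigma^0)^2$. Markov's inequality gives

$$0<\sigma_*\le\hat\sigma^0\le2\sigma_*\quad\text{w.h.p.}\tag{5}$$

**Linearization.** The $i$-th projected feature of sample $\epsilon$ equals $g_i+\xi_i^\epsilon h_i$, where $g_i$ and $h_i$ are $\mathcal G$-measurable, $\|h_i\|\le M$, and $h_i=0$ for unmarked $i$. Thus

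$$U^\epsilon=F+L^\epsilon+Q^\epsilon,\qquad L^\epsilon=\sum_i\beta_i\xi_i^\epsilon,\qquad Q^\epsilon=\Big\|\sum_i\xi_i^\epsilon h_i\Big\|^2-\sum_i\|h_i\|^2,$$

with $\mathcal G$-measurable $F$ and $\beta$. If $N$ indices are marked, then

$$\mathbb E|Q^\epsilon|\le M^2(2n+s^2\mathbb EN^2)=O(n+n^2t^2).$$

The hypothesis and (5) therefore give $Q^\epsilon=o_P(\sigma_*)$.

By Lemma A.1(ii), both $U^{+1}$ and $U^{-1}$ exceed $c_0\sigma_*$ w.h.p. Choose a $\mathcal G$-measurable sign $\epsilon$ with $\epsilon\sum_i\beta_i\le0$. Given $\mathcal G$, the difference $L^\epsilon-L^0$ has nonpositive mean and variance at most $2s|\beta|^2$. By Chebyshev's inequality, it is at most $s^{1/4}|\beta|$ w.h.p. Consequently,

$$F+L^0\ge\tfrac{c_0}2\sigma_*-s^{1/4}|\beta|\quad\text{w.h.p.}\tag{6}$$

**Contradiction.** Since $\Pr(L^0\le0\mid\mathcal G)\ge1/2$, inequality (6) implies $F\ge-s^{1/4}|\beta|$ w.h.p. Let $\mathcal E=\{|\beta|>s^{-1/8}\sigma_*\}\in\mathcal G$. By Lemma A.1(ii), the event $\mathcal E\cap\{L^0\ge c_0|\beta|\}$ has probability at least $c_0^2\Pr(\mathcal E)$. On this event, outside a set of vanishing probability,

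$$U^0\ge c_0|\beta|/2\ge c_0s^{-1/8}\hat\sigma^0/4.$$

The null p-value is then $O(s^{1/4})$ by Lemma A.1(i). Validity forces $\Pr(\mathcal E)\to0$.

It now follows from (5) and (6) that $U^0\ge c_0\hat\sigma^0/8$ w.h.p. By Lemma A.1(i), the null p-value is at most $(1+c_0^2/64)^{-1}<1$ w.h.p. This contradicts validity. ∎

### 5.2 Proof of Theorem 1

Under $\mathbb P_0$, the sequence $(\Psi(X_i))_i$ is almost surely dense in the support of its law. Therefore, almost surely,

$$\tilde K_m\to K_0\quad(\mathbb P_0\otimes\mathbb P_0)\text{-almost everywhere as }m\to\infty.\tag{7}$$

If $K_0$ is Carleman, then almost surely $\tilde K_m$ is a finite sum of terms $f\otimes f$, where each $f$ is a linear combination of the functions $K_0(X_j,\cdot)$. Each such $f$ is square-integrable and, by Assumption 1, centered.

**Part (i): the residual kernel.** The kernel $H_m=K_0-\tilde K_m$ is square-integrable and positive semidefinite. It is also degenerate, meaning that it integrates to zero in each argument. Truncating $f\in L^2$ to the sets $\{\|\Psi\|\le\Lambda\}$ shows that $\langle H_m,f\otimes f\rangle_{L^2}\ge0$. Hence $\langle H_m,\tilde K_m\rangle_{L^2}\ge0$, that is,

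$$\|H_m\|_{L^2}^2\le\langle H_m,K_0\rangle_{L^2}.$$

This gives $\|H_m\|_{L^2}\le\|K_0\|_{L^2}$. With (7), it follows that $H_m\to0$ weakly in $L^2$. The same inequality then gives $\|H_m\|_{L^2}\to0$ almost surely.

Let $U_{\rm ex}$ be the statistic $U$ of the exact test. Since $H_m$ vanishes when one argument is a landmark,

$$U_{\rm ex}-U=\sum_{i\ne j,\ i,j>m}H_m(X_i,X_j).\tag{8}$$

**Part (i): level.** Under the null, (8) has conditional second moment at most $2n^2\|H_m\|_{L^2}^2$, so it is $o_P(n)$. The same holds with the weights $R_iR_j$.

The triple $n^{-1}(U_{\rm ex},U_{\rm ex}^R,U_{\rm ex}^{R'})$ converges to three independent copies of $\sum_j\ell_j(Z_j^2-1)$, where the $\ell_j$ are the eigenvalues of $K_0$. This is the classical argument for degenerate U-statistics (Serfling, 1980, Section 5.5; Dehling and Mikosch, 1994). For a finite spectral truncation, it follows from the multivariate central limit theorem and the law of large numbers. The remainder has second moment at most twice the sum of the omitted $\ell_j^2$.

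A direction exists, so $K_0\ne0$ in $L^2$ and the limit law is continuous. By Theorem B.1, the two p-values differ by $o_P(1)$ and are asymptotically uniform. The first property transfers to contiguous alternatives.

**Part (i): power.** Let $H=\langle\Psi(\cdot),B\Psi(\cdot)\rangle$ be degenerate and square-integrable, with $0\preceq B\preceq I$. For $N\le n$ observations from $\mathbb P_{tu}$, the sum $\sum_{i\ne j}H(X_i,X_j)$ has mean $N(N-1)t^2\langle\mu_u,B\mu_u\rangle$. Moreover,

$$\int H(x,\cdot)\,d\mathbb P_{tu}=t\int H(x,\cdot)\,u\,d\mathbb P_0.$$

The variance formula for U-statistics thus bounds the variance of the sum by $C\|H\|_{L^2}^2(n^2+n^3t^2)$.

Take $t=\pm t_n$. Apply these facts to $K_0$ and, conditionally on the landmarks, to $H_m$. Lemma A.2 gives $\|(I-\Pi_m)\mu_u\|=o_P(1)$, so (8) yields

$$U=n^2t_n^2\big(\|\mu_u\|^2+o_P(1)\big).$$

Also $\hat\sigma=O_P(n)$, because $\tilde K_m^2\le2K_0^2+2H_m^2$. Lemma A.1(i) gives $\hat p\to0$.

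**Part (ii): small budgets.** Fix $m$ and condition on the landmarks. Under the null, the vectors $\Pi_m\Psi(X_i)$, $i>m$, are i.i.d., centered, square-integrable and finite-dimensional. Almost surely their covariance is nonzero unless $\Pi_m=0$, because the landmark features lie in the support of the feature law. The event $\Pi_m=0$ has probability $\pi_0^m$, where $\pi_0=\mathbb P_0(\Psi=0)<1$. The central limit theorem and Theorem B.1 give

$$\limsup_n\delta_{n,m}\le\pi_0^m,\qquad\delta_{n,m}:=\sup_{\alpha\in(0,1)}|\Pr(\hat p\le\alpha)-\alpha|.$$

The variable

$$\Gamma_m=\int\|\Pi_m\Psi\|^2\,d\mathbb P_0+\Big(\sum_{j\le m}\|\Psi(X_j)\|\Big)^2$$

is almost surely finite. Choose increasing integers $N_m\ge m^2$ such that, for all $n\ge N_m$,

$$\delta_{n,m}\le\pi_0^m+1/m,\qquad2^m\,\mathbb P_0^m(\Gamma_m>\sqrt n\,t_n)\le1/m.$$

For $n\ge N_1$, put $\bar m_n=\max\{m:N_m\le n\}$. Every budget with $m_n\le\bar m_n$ is valid by the first inequality.

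Under $\mathbb P_{\pm t_nu}$, the landmarks have density at most $2^m$ with respect to $\mathbb P_0^m$. Hence $\Gamma_m\le\sqrt n\,t_n$ w.h.p., and so $\sqrt{n\Gamma_m}=o_P(nt_n)$. Conditional second moments give

$$\Pi_mS=\pm(n-m)t_n\Pi_m\mu_u+O_P(\sqrt{n\Gamma_m}),\qquad\Pi_mS^R=O_P(\sqrt{n\Gamma_m}).$$

By Lemma A.2, $\Pi_m\mu_u\to\mu_u$ in probability. Thus $\|\Pi_mS^R\|<\|\Pi_mS\|$ w.h.p., which means $\mathbb E\hat p\to0$.

**Negative statements in (ii) and (iii).** We work under the null. For a projection $B$, put $K_B=\langle\Psi(\cdot),B\Psi(\cdot)\rangle$ and

$$T_n(B)=\sup_{\Lambda\in\mathbb N}\Big\{\sum_{i,j\in I_\Lambda}K_B(X_i,X_j)^2-n\Lambda^4\Big\},\qquad I_\Lambda=\{i\in[n]:\|\Psi(X_i)\|\le\Lambda\}.$$

The Frobenius norm is monotone on positive semidefinite matrices. The diagonal entries of the Gram matrix of $\tilde K_m$ on $I_\Lambda$ are at most $\Lambda^2$. Therefore $\hat\sigma^2\ge2T_n(B)$ whenever $B\preceq\Pi_m$. If $B$ depends on a fixed finite number of observations, the strong law for bounded V-statistics and monotone convergence give

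$$\liminf_nT_n(B)/n^2\ge\|K_B\|_{L^2}^2\quad\text{almost surely}.\tag{9}$$

In case (ii), take $B=\Pi_l$ and let $l\to\infty$. By (7) and Fatou's lemma, $\|\tilde K_l\|_{L^2}\to\infty$. Hence $\hat\sigma/n\to\infty$ for every budget. Choose $\omega_n\to\infty$ so slowly that $\omega_n^2=o(\log n)$ and $\hat\sigma/(n\omega_n^2)\to\infty$ in probability. Proposition 2 applies to $t_n=\omega_n/\sqrt n$.

In case (iii), let $l$ be the first index with $K_0(X_l,\cdot)\notin L^2$. It is almost surely finite. Let $B$ project onto $\Psi(X_l)$. Then $K_B=f\otimes f$ with $f\notin L^2$. Applying (9) to each possible value of $l$ gives $T_n(B)/n^2\to\infty$ almost surely. Choose $\omega_n\to\infty$ with $\omega_n^2=o(\log n)$ and $T_n(B)/(n^2\omega_n^4)\to\infty$ in probability. This choice does not depend on the budget. Every budget has $m_n\ge l$ w.h.p., so Proposition 2 applies to all of them with $t_n=\omega_n/\sqrt n$. ∎

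### 5.3 Proof of Theorem 3

We split the feature into a symmetric heavy-tailed part and a square-integrable remainder. We then bound the projected heavy part from above and below.

For (E), let $A=I$ and $J=[n]$. Otherwise, let $A=\Pi_{m,\eta}^{1/2}$ and $J=[n]\setminus[m]$. In all cases $\|A\|_{\rm op}\le1$, and $A$ is independent of the observations indexed by $J$. Put $b=nr_{n,m}=\sqrt n\,m^{1/a-1/2}$ and $\mu_n=\mu_{u_n}$.

Choose $v_0$ such that all $u_n$ vanish on $\{v\le v_0\}$. On this set, the density of $V$ is proportional to $e^{av}h(e^v)\,\mathbb E\ell(e^vG)$, with $G\sim\mathcal N(0,I_d)$. It therefore lies between $ce^{av}$ and $Ce^{av}$.

**Step 1: decomposition.** First work under $\mathbb P_0$, and let $Z=e^{-V}Y$. Since $\ell$ is bounded, $Z$ has moments of all orders. Given $V=v$, the density of $Z$ relative to the standard normal law is proportional to $\ell(e^vz)$. Theorem B.3 provides $G\sim\mathcal N(0,I_d)$, independent of $V$, with

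$$\mathbb E_0\big[e^{-2V}|Z-G|^2\big]\le\mathbb E_0|\nabla\log\ell(Y)|^2<\infty.$$

For $z\in\mathbb R^d$, let $f_{v,z}=k(\cdot,(v,0))\,(0,z)\in\mathcal H_k^{d+1}$. The map $z\mapsto f_{v,z}$ is a linear isometry. Define $W$ and $\rho$ by

$$\Psi(X)=W+\rho,\qquad W=-\mathbf 1_{\{V\le v_0\}}e^{-V}f_{V,G}.\tag{10}$$

The score equals $(0,-e^{-V}Z)+s_0(X)$, where

$$s_0(X)=\big(a-d+|Z|^2+e^V(\log h)'(e^V),\ \nabla\log\ell(Y)\big)$$

is square-integrable. Also, $\|\nabla_xk(\cdot,x)\|$ is constant and $\|k(\cdot,x)-k(\cdot,x')\|_{\mathcal H_k}\le C|x-x'|$. Hence

$$\|\rho\|\le C\big(1+|s_0(X)|+|Z|+|Z||G|+e^{-V}|Z-G|\big),$$

and $\mathbb E_0\|\rho\|^2<\infty$.

To see that $\mathbb E_0\rho=0$, take a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,-1]$ and equals one on $[0,\infty)$. Let $f\in\mathcal H$ have first component $f_0$. The vector field $\chi(v+\Lambda)fp_0$ and its divergence are integrable, so the divergence integrates to zero. The term with $W$ contributes nothing, by the symmetry of $G$. Thus

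$$\mathbb E_0[\chi(V+\Lambda)\langle f,\rho\rangle]=-\mathbb E_0[\chi'(V+\Lambda)f_0(X)].$$

Since $f_0$ is bounded, letting $\Lambda\to\infty$ proves the claim.

Under $\mathbb P_{u_n}$, use the same conditional law of $G$ given $X$. The joint law on $\{V\le v_0\}$ is unchanged, and $W=0$ wherever $u_n\ne0$. Therefore

$$\mathbb E\rho=\mu_n,\qquad\mathbb E\|\rho\|^2\le C.\tag{11}$$

**Step 2: size of the heavy part.** Among $N$ observations, $\Pr(\min_iV_i<v)\le CNe^{av}$ for $v\le v_0$. The vector $W\mathbf 1_{\{V\ge v\}}$ is symmetric and has second moment at most $Ce^{(a-2)v}$. Taking $e^{av}=\varepsilon/N$ with small $\varepsilon$ gives

$$\Big\|\sum_{i\le N}w_iW_i\Big\|=O_P(N^{1/a})\tag{12}$$

for any weights $|w_i|\le1$ that are independent of the data.

In cases (L) and (G), let $V_*=\min_{j\le m}V_j$. The density bounds give $V_*=-a^{-1}\log m+O_P(1)$. For $i\in J$,

$$\mathbb E\big[\|AW_i\|^2\mid\text{landmarks}\big]\le C\int_{-\infty}^{v_0}e^{(a-2)v}\sup_{|z|=1}\|Af_{v,z}\|^2\,dv.\tag{13}$$

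The range $v\ge V_*$ contributes at most $Ce^{(a-2)V_*}$. For the rest, write $v=V_*-r$ with $r>0$, and let $|z|=1$.

In case (L), the function $f_{v,z}-g_r(\cdot-(v,0))(0,z)$ vanishes at every landmark, together with its first derivatives. By (1), it is orthogonal to every landmark feature. Hence (3) gives $\|Af_{v,z}\|^2\le Ce^{-2\kappa r}$, where $2\kappa>2-a$.

In case (G), the reproducing property gives

$$|\langle f_{v,z},\Psi(X_j)\rangle|\le C\big(1+|\nabla\log p_0(X_j)|\big)e^{-cr^2},\qquad j\le m.$$

The landmark scores are at most $e^{-V_*}|Z_j|+|s_0(X_j)|$, so w.h.p. all of them are at most $n^C$. Since $A^2\preceq\Sigma/\eta$, we obtain w.h.p. that $\|Af_{v,z}\|^2\le\min\{1,n^Ce^{-cr^2}\}$ for all $r>0$.

In both cases, (13) is w.h.p. at most $C\lambda_n^2e^{(a-2)V_*}=O_P(\lambda_n^2m^{2/a-1})$. The vectors $AW_i$, $i\in J$, are conditionally independent and symmetric. Using (12) for case (E), we conclude in all three cases that

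$$N_\pm:=\sum_{i\in J:\,R_i=\pm1}AW_i=O_P(\lambda_nb).\tag{14}$$

**Step 3: anti-concentration.** We show that

$$\lim_{\varepsilon\to0}\limsup_n\Pr\big(|\langle N_+,N_-\rangle|\le\varepsilon b^2\big)=0.\tag{15}$$

We first choose a level $v_*$ and a unit vector $z_*$ with $\|Af_{v_*,z_*}\|\to1$ in probability. For (E), take any $z_*$ and $e^{av_*}=\Lambda/n$, where $\Lambda$ is a large constant.

For (L) and (G), let $j$ be the landmark attaining $V_*$, and take $v_*=V_*$ and $z_*=G_j/|G_j|$. On $\{V_*\le v_0\}$, the vector $G_j$ is standard normal given the $V_i$. Formula (17) in Lemma A.2 gives $\|(I-A^2)^{1/2}\Psi(X_j)\|\le1$. By (11), $\max_{l\le m}\|\rho_l\|=O_P(\sqrt m)$. Hence (10) yields

$$\|(I-A^2)^{1/2}f_{v_*,z_*}\|\le\frac{e^{V_*}(1+\|\rho_j\|)}{|G_j|}=O_P(m^{1/2-1/a})=o_P(1),$$

as required.

By the Lipschitz bound on $k(\cdot,x)$, there is a constant $\delta>0$ such that, w.h.p.,

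$$\langle Af_{v,z_*},Af_{v',z_*}\rangle\ge1/2\quad\text{for all }v,v'\in[v_*,v_*+\delta].$$

Let $J_\pm=\{i\in J:R_i=\pm1,\ V_i\in[v_*,v_*+\delta]\}$. Condition on the landmarks, on $R$ and on all the $V_i$. Then $\langle N_+,N_-\rangle=\mathbf g_+^\top\mathbf M\,\mathbf g_-$ for a fixed matrix $\mathbf M$. Here $\mathbf g_\pm$ are independent standard normal vectors that collect the $G_i$ with $i\in J$, $V_i\le v_0$ and $R_i=\pm1$.

Evaluate $\mathbf M$ on the two unit vectors whose blocks equal $z_*/\sqrt{|J_\pm|}$ on $J_\pm$ and zero elsewhere. This gives, w.h.p.,

$$\|\mathbf M\|_{\rm op}\ge\tfrac12e^{-2(v_*+\delta)}\sqrt{|J_+||J_-|}.$$

Given $v_*\le v_0-\delta$, the counts $|J_\pm|$ are binomial with means of order $ne^{av_*}$. By Chebyshev's inequality, both exceed half their means except with probability $C/(ne^{av_*})$. When they do, the last lower bound is at least $cne^{(a-2)v_*}$.

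For (L) and (G), $ne^{av_*}\to\infty$ in probability and $ne^{(a-2)v_*}=b^2e^{O_P(1)}$. For (E), these two quantities equal $\Lambda$ and $\Lambda^{1-2/a}b^2$, and $\Lambda$ is arbitrary. In every case, $b^2/\|\mathbf M\|_{\rm op}=O_P(1)$.

By the singular value decomposition, $\mathbf g_+^\top\mathbf M\mathbf g_-$ is $\|\mathbf M\|_{\rm op}$ times a product of two independent standard normals, plus an independent term. This product has a density, so the probability that it falls in an interval tends to zero uniformly as the interval's length tends to zero. This proves (15).

**Step 4: conclusion.** Let $S_\pm=\sum_{i:R_i=\pm1}\Psi(X_i)$, and let $n_\pm$ be the number of summands. Since $\|AS\|^2-\|AS^R\|^2=4\langle AS_+,AS_-\rangle$, we have

$$\hat p=\Pr\nolimits_R\big(\langle AS_+,AS_-\rangle\le0\big).$$

By (11), and by (12) applied to the indices outside $J$,

$$AS_\pm=N_\pm+n_\pm A\mu_n+O_P\big(\sqrt n+(n-|J|)^{1/a}\big)=N_\pm+n_\pm A\mu_n+o_P(b/\lambda_n).\tag{16}$$

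The last step uses $\sqrt n/b=m^{1/2-1/a}$ and, for (L) and (G), $m^{1/a}/b=\sqrt{m/n}$.

For part (i), $nD_n=o(b/\lambda_n)$. Hence (14) and (16) give

$$\langle AS_+,AS_-\rangle=\langle N_+,N_-\rangle+o_P(b^2).$$

With an independent uniform variable $\Upsilon$, define

$$p^\circ=\Pr\nolimits_R\big(\langle N_+,N_-\rangle<0\big)+\Upsilon\Pr\nolimits_R\big(\langle N_+,N_-\rangle=0\big).$$

This is the randomized sign-flip p-value of the statistic $\|\sum_{i\in J}AW_i\|$. The law of $(AW_i)_{i\in J}$ is invariant under sign changes, so $p^\circ$ is exactly uniform. By (15), $\mathbb E|\hat p-p^\circ|\to0$.

For part (ii), Lemma A.2 gives $\|A\mu_n\|/D_n\to1$ in probability. For (E), this ratio equals one. Since $\lambda_nb=o(nD_n)$, equations (14) and (16) give

$$\langle AS_+,AS_-\rangle=\big(\tfrac14+o_P(1)\big)n^2D_n^2.$$

Therefore $\mathbb E\hat p\to0$. ∎

**Verification of Remark 1(c).** Let $f_y$ denote the last $d$ components of $f\in\mathcal H$. By (10), $\langle f,\Psi(X)\rangle\in L^2$ if and only if

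$$\int_{-\infty}^{v_0}e^{(a-2)v}|f_y(v,0)|^2\,dv<\infty.$$

In that case the variable is centered, so Assumption 1 holds. For $f=\Psi(x)$,

$$f_y(v,0)=\psi((v,0)-x)\nabla_y\log p_0(x)-(\nabla_y\psi)((v,0)-x).$$

The integral is finite for Gaussian kernels. It is also finite for local kernels, because (3) gives $|\psi|+|\nabla\psi|=O(e^{-\kappa|v|})$. For inverse multiquadric kernels, $\psi$ decays polynomially and $|\nabla\psi|=o(\psi)$, so the integral diverges whenever $\nabla_y\log p_0(x)\ne0$.

Finally, $\Psi$ is continuous and nonconstant, so a compactly supported direction exists. If $K_0$ were Hilbert–Schmidt, Theorem 1(i) would contradict Theorem 3(i) for (E).

### 5.4 Proof of Corollary 4

Here $D_n$ is a positive constant. All claims follow from Theorem 3, except the one for the exact test with $a=1$. For that case, we show that two extreme observations can mask the signal.

Let $\Lambda$ be large, $v_n=-\log(\Lambda n)$ and $f=f_{v_n,e_1}$, where $e_1$ is the first coordinate vector. Let $\mathcal E$ be the event that exactly two indices $i<j$ have their $V$-coordinate in $[v_n-\delta,v_n]$, and that they satisfy $|G_i-e_1|\le\delta$ and $|G_j+e_1|\le\delta$. This interval has probability of order $1/(\Lambda n)$, so $\liminf_n\Pr(\mathcal E)>0$.

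Choose $\delta$ small, independently of $\Lambda$ and $n$. On $\mathcal E$, the vectors $W_i$ and $W_j$ are then within $\Lambda n/4$ of $-\Lambda nf$ and $\Lambda nf$, respectively. Thus

$$\|W_i+W_j\|\le\Lambda n/2,\qquad\|W_i-W_j\|\ge3\Lambda n/2.$$

Given $\mathcal E$ and $(i,j)$, the remaining sample is conditioned only to avoid the interval. For large $\Lambda$, that event has probability at least $1/2$. Fix $0<\varepsilon<1/2-\alpha$. By (11) and (12), there is a constant $C_1$, independent of $\Lambda$, such that with conditional probability at least $1-\varepsilon$, both the sum and the $R$-weighted sum of the remaining features have norm at most $C_1n$. Moreover, $\max_l\|\rho_l\|\le n$ w.h.p.

Take $\Lambda>2C_1+4$. If these bounds hold and $R_i\ne R_j$, then

$$\|S^R\|\ge(3\Lambda/2-C_1-2)n>(\Lambda/2+C_1+2)n\ge\|S\|.$$

Hence $\mathbb E[\hat p\mid\mathcal E]\ge1/2-\varepsilon-o(1)$. It follows that

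$$\liminf_n\Pr(\hat p>\alpha)\ge(1/2-\varepsilon-\alpha)\liminf_n\Pr(\mathcal E)>0.\qquad∎$$

### 5.5 Proof of Theorem 5

**Decomposition.** Put $g_\pm=(k(\cdot,\pm e_1),0)$, $\zeta_+=\max(\cot\vartheta,0)$ and $\zeta_-=\min(\cot\vartheta,0)$. Since $x\mapsto k(\cdot,x)$ is Lipschitz, (4) gives

$$\Psi=\zeta_+g_++\zeta_-g_-+\rho\quad\text{with bounded }\rho.$$

Under $\mathbb P_0$, the angle $\vartheta$ has density $\frac12\sin\vartheta$. Therefore, as $y\to\infty$,

$$\mathbb P_0(|\zeta_\pm|>y)\sim\frac1{4y^2},\qquad\mathbb E_0\big[\zeta_\pm^2\mathbf 1_{\{|\zeta_\pm|\le y\}}\big]\sim\frac12\log y.$$

The function $\langle\Psi(x),g_+\rangle=e^{\gamma\cos\vartheta}(\cot\vartheta-\gamma\sin\vartheta)$ is nonzero almost everywhere. Since $\zeta_+\notin L^2$, the kernel is not Carleman.

The feature map is integrable, and integration by parts gives $\mathbb E_0\Psi=0$. The likelihood ratio of the data is $1+t_nx_1+O(t_n^2)$, uniformly on the sphere. The mean feature is thus $\mu_n=t_n\mu+O(t_n^2)$, where $\mu=\mathbb E_0[\cos\vartheta\,\Psi]$. Another integration by parts gives

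$$\langle\mu,g_+\rangle=\mathbb E_0[\sin\vartheta\,e^{\gamma\cos\vartheta}]>0,$$

so $\mu\ne0$.

**Central limit theorem.** Truncate $\zeta_\pm$ at $y_n=\sqrt n(\log n)^{1/4}$. W.h.p. this changes no observation, and it changes the total centering by $O(n/y_n)$. The truncated pair has covariance matrix $(\frac14I_2+o(1))\log n$. Lindeberg's condition holds because $y_n=o(\sqrt{n\log n})$. The weights $1,R_i,R_i'$ are orthonormal, so

$$\frac{(S-n\mu_n,\ S^R,\ S^{R'})}{\sqrt{n\log n}}$$

converges to three independent copies of $\frac12(Z_1g_++Z_2g_-)$. Each component is a linear combination of $g_+$ and $g_-$ with tight coefficients, plus $o_P(1)$.

**Projection.** The map $\Psi$ is continuous away from the poles, and each nonempty open set contains a landmark w.h.p. Hence $\Pi_mg\to g$ in probability for every $g$ in the closed span of the features. This span contains $\mu$. It also contains $g_\pm$, which is the limit of $\Psi(x)/\cot\vartheta$ as $x\to\pm e_1$. Applying $\Pi_m$ therefore leaves the joint limit unchanged.

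The Gram matrix of $g_+$ and $g_-$ has eigenvalues $2\cosh\gamma$ and $2\sinh\gamma$. If $nt_n=o(\sqrt{n\log n})$, we obtain the limit stated in (i), and Theorem B.1 gives the uniformity of $\hat p$. In case (ii), $\|\Pi_mS\|=nt_n(\|\mu\|+o_P(1))$ and $\|\Pi_mS^R\|=o_P(nt_n)$, so $\hat p\to0$. ∎

## Appendix A. Auxiliary Results

The first lemma is a standard consequence of Cantelli's and Bonami's inequalities.

**Lemma A.1 (Tails of sign polynomials).** *Let $T$ be a centered polynomial of degree at most two in independent uniform signs, with variance $\sigma^2$. Let $c_0=1/36$.*

*(i) For $x>0$, $\Pr(T\ge x)\le\sigma^2/(\sigma^2+x^2)$.*

*(ii) $\Pr(T\ge c_0\sigma)\ge c_0^2$.*

*Proof.* Part (i) is Cantelli's inequality. Part (ii) is trivial for $\sigma=0$, so assume $\sigma=1$. Hölder's inequality and Theorem B.2 give $\mathbb E|T|\ge(\mathbb ET^4)^{-1/2}\ge1/9$. Hence

$$1/18\le\mathbb E\max(T,0)\le c_0+\Pr(T\ge c_0)^{1/2}.\qquad∎$$

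The next lemma applies Maurey's sampling argument (Pisier, 1981) with importance weights.

**Lemma A.2 (The projection retains the signal).** *Let $\eta\in[0,1]$. For every $f\in\mathcal H$,*

$$\langle f,(I-\Pi_{m,\eta})f\rangle=\min_{w\in\mathbb R^m}\Big\{\Big\|f-\sum_{j\le m}w_j\Psi(X_j)\Big\|^2+\eta|w|^2\Big\}.\tag{17}$$

*If the landmarks are drawn from $\mathbb P_u$ for a perturbation $u$, then*

$$\mathbb E\langle\mu_u,(I-\Pi_{m,\eta})\mu_u\rangle\le2(M^2+1)\|u\|_{L^2}^2/m.$$

*Proof.* Identity (17) follows by solving the least-squares problem. Take $w_j=u(X_j)/(m(1+u(X_j)))$. Then $\sum_jw_j\Psi(X_j)$ has mean $\mu_u$ and variance at most $M^2\mathbb E|w|^2$. Finally,

$$\mathbb E|w|^2=m^{-1}\mathbb E_0[u^2/(1+u)]\le2\|u\|_{L^2}^2/m.\qquad∎$$

**Lemma A.3 (Local kernels).** *Compactly supported kernels satisfying Assumption 2 are local. So is the Matérn kernel on $\mathbb R^{d+1}$ with spectral density proportional to $(\kappa_0^2+|\xi|^2)^{-s}$, where $s>(d+3)/2$ and $\kappa_0>1-a/2$.*

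*Proof.* On a bounded range of $r$, take $g_r=\psi$. For a compactly supported kernel and large $r$, take $g_r=0$.

For the Matérn kernel, $\mathcal H_k$ is the Sobolev space $H^s$ with an equivalent norm. The function $\psi$ is smooth away from the origin. On $\{|x|\ge1\}$, each of its derivatives is $O(e^{-\kappa'|x|})$ for every $\kappa'<\kappa_0$. For $r\ge2$, take $g_r=\chi(v-r)\psi$, with $\chi$ as in Section 5.3. Then $\|g_r\|_{H^s}\le C\|g_r\|_{H^{\lceil s\rceil}}\le Ce^{-\kappa r}$ for any fixed $\kappa<\kappa_0$. ∎

## Appendix B. Additional Results

**Theorem B.1 (Hoeffding, 1952; Lehmann and Romano, 2005, Theorem 15.2.3).** *Let $T_n^R$ be a real function of the data and the signs $R$. Suppose that $(T_n^R,T_n^{R'})$ converges weakly to two independent variables with a common continuous distribution function $F$. Then $\sup_x|\Pr_R(T_n^R\le x)-F(x)|\to0$ in probability. Consequently, $\Pr_R(T_n^R\ge T_n)=1-F(T_n)+o_P(1)$ for any statistic $T_n$.*

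**Theorem B.2 (Bonami, 1970).** *A polynomial $T$ of degree at most two in independent uniform signs satisfies $\mathbb ET^4\le81(\mathbb ET^2)^2$.*

**Theorem B.3 (Gross, 1975; Talagrand, 1996).** *Let $Z$ have a positive $C^1$ density $g$ with respect to $\mathcal N(0,I_d)$. An optimal coupling of $Z$ with $G\sim\mathcal N(0,I_d)$ satisfies $\mathbb E|Z-G|^2\le\mathbb E|\nabla\log g(Z)|^2$.*

Optimal couplings can be chosen measurably in a parameter (Villani, 2009, Corollary 5.22).
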